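# Line search errors improve the worst case of hybrid three-term conjugate gradient methods: sharp exponents 2, 8/3 and 4

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid three-term conjugate gradient methods of Jiang, Liao, Yin and Jian are weighted by the cosine between the new gradient and the previous direction. This weight vanishes after an exact line search. We show that it turns line search errors into a complexity guarantee, without restarts. Assume a bounded level set, a Lipschitz gradient and the weak Wolfe line search, and call a step inexact if the ratio of the final to the initial directional derivative is at least a fixed $\omega>0$ in absolute value. Every member of the family reaches $\|\nabla f\|<\varepsilon$ in $O(\varepsilon^{-2})$ iterations if every step is inexact, in $O(\varepsilon^{-8/3})$ iterations if every second step is inexact, and in $O(\varepsilon^{-4})$ iterations if half of the steps are inexact. For small $\omega$ and $\varepsilon$, the Dai–Yuan member attains all three orders on functions of two variables. With exact steps, the four members tested in the original paper can require $\Omega(\varepsilon^{-4})$ iterations. So can the unweighted Dai–Yuan method and its standard hybrid when every step is inexact.

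**Keywords** Hybrid three-term conjugate gradient method · Inexact line search · Iteration complexity · Lower bounds · Unconstrained optimization

**Mathematics Subject Classification (2010)** 49M37 · 65K10 · 90C60

## 1 Introduction

Consider the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ is continuously differentiable with gradient $g$. A conjugate gradient method (CGM) sets $x_{k+1}=x_k+\alpha_kd_k$, with $d_1=-g_1$ and $d_k=-g_k+\beta_kd_{k-1}$. Write $y_k=g_{k+1}-g_k$ and $s_k=x_{k+1}-x_k$. The Hestenes–Stiefel [1], Polak–Ribière–Polyak [2, 3], Liu–Storey [4] and Dai–Yuan [5] parameters are

$$\beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\quad \beta_k^{\rm PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\quad \beta_k^{\rm LS}=\frac{g_k^Ty_{k-1}}{-g_{k-1}^Td_{k-1}},\quad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.$$

The hybrid (HD) method of [6] uses $\max\{0,\min\{\beta_k^{\rm HS},\beta_k^{\rm DY}\}\}$. Building on it, Jiang, Liao, Yin and Jian [7] introduced a family of hybrid three-term CGMs, with $d_1=-g_1$ and

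$$d_k=-g_k+(1-\lambda_k)\beta_k^{\rm new}d_{k-1}+\lambda_k\theta_kg_{k-1}, \tag{2}$$

$$\beta_k^{\rm new}=\max\{0,\min\{\beta_k,\beta_k^{\rm DY}\}\},\quad \lambda_k=\frac{|g_k^Td_{k-1}|}{\|g_k\|\|d_{k-1}\|},\quad \theta_k=-\eta\frac{g_k^Tg_{k-1}}{\|g_{k-1}\|^2}. \tag{3}$$

Here $0<\eta<1$ and $\beta_k$ is arbitrary. The step-length satisfies the weak Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta g_k^Ts_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\qquad 0<\delta<\sigma<1. \tag{4}$$

They proved that $\liminf\|g_k\|=0$. They also tested the members with $\beta_k^{\rm HS}$, $\beta_k^{\rm PRP}$, $\beta_k^{\rm LS}$ and $\beta_k^{\rm N}=g_k^Ty_{k-1}/(\|g_{k-1}\|^2-\sigma g_{k-1}^Td_{k-1})$.

The convergence proofs in [5–7] end with the divergence of the harmonic series, so they give only exponential iteration bounds. The obstacle is jamming, described by Powell [8]: a direction that is nearly orthogonal to the gradient can remain so for many steps. Dai [9] found a self-adjusting property of the DY method that gives sufficient descent at most iterations, but sufficient descent does not exclude jamming.

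On the other hand, steepest descent needs $O(\varepsilon^{-2})$ iterations on functions with Lipschitz gradient. This order is sharp for that method [10] and optimal for first-order methods in high dimension [11]. CGMs attaining it were given by Chan–Renous-Legoubin and Royer [12], by Neumaier, Kimiaei and Azmi [13], and recently by Mohammad et al. [14]. All of them test the direction and restart when necessary. Das Gupta et al. [15] obtained worst-case rates without restarts for strongly convex functions and exact line searches.

In this paper we ask what the weight $\lambda_k$ achieves. It is active only when the line search makes an error, so the question is how the complexity depends on the errors

$$h_k=\frac{g_{k+1}^Td_k}{|g_k^Td_k|}. \tag{5}$$

We call step $k$ *exact* if $h_k=0$, and *$\omega$-inexact* if $|h_k|\ge\omega$. Let $N=L\Delta/\varepsilon^2$, where $L$ is the Lipschitz constant of $g$ and $\Delta=f(x_1)-\min f$. For $0<\omega\le\min\{\sigma,1/10\}$ and all sufficiently large $N$, we determine the worst-case number of iterations of the family, up to factors depending only on $\delta$ and $\sigma$.

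| $\omega$-inexact steps | Worst-case iterations | Order in $\varepsilon$ |
|---|---|---|
| every step | $N/\omega^2$ | $\varepsilon^{-2}$ |
| at least one in any $q$ consecutive steps, $q\ge2$ | $q^2(N/\omega)^{4/3}$ | $\varepsilon^{-8/3}$ |
| at least half of the steps | $N^2/\omega^2$ | $\varepsilon^{-4}$ |

The contributions are as follows.

- The upper bounds hold for every choice of $\beta_k$ and in every dimension (Theorems 1–3). The last one follows from a bound in terms of the mean error, which is valid for every run.
- The member $\beta_k=\beta_k^{\rm DY}$ attains all three bounds in two variables, including their dependence on $\omega$ and $q$ (Theorem 4).
- Both the errors and the weight are needed for the order $\varepsilon^{-2}$. Without the errors, the four members tested in [7] can take $\Omega(\varepsilon^{-4})$ iterations. Without the weight, so can the DY and HD methods (Theorem 5).

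It is known that missing the line minimum can help steepest descent on quadratics [16]. We know of no earlier complexity bound for a CGM that improves with the line search error.

Section 2 explains the mechanism and states the algorithm. Section 3 proves the upper bounds, Section 4 constructs the examples, and Section 5 concludes.

## 2 Motivation and algorithm

For a descent direction $d_k$, put

$$G_k=\|g_k\|,\qquad p_k=\frac{d_k}{|g_k^Td_k|},\qquad r_k=\|p_k\|.$$

Then

$$g_k^Tp_k=-1,\quad g_{k+1}^Tp_k=h_k\ge-\sigma,\quad r_kG_k\ge1,\quad r_1=\frac1{G_1},\quad \lambda_{k+1}=\frac{|h_k|}{r_kG_{k+1}}. \tag{6}$$

A Wolfe step lowers $f$ by at least a multiple of $1/(Lr_k^2)$, so jamming corresponds to large $r_k$. The analyses in [5, 7] allow $r_k^2$ to grow at every step. However, the factor $1-\lambda_{k+1}$ shortens $p_k$ by the length $|h_k|/G_{k+1}$, whatever the size of $r_k$. It acts like dry friction, which stops the growth if it is applied at every step.

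If some steps are exact, a function can weaken this friction by having a large gradient at the inexact steps and a small one at the others. Each change of the gradient norm forces a decrease of $f$. The exponent $8/3$ comes from balancing these two effects.

**Algorithm 1** (the family of [7]).

- **Step 0.** Choose $x_1$, $0<\eta<1$, $0<\delta<\sigma<1$ and $\varepsilon>0$. Let $d_1=-g_1$ and $k=1$.
- **Step 1.** Stop if $\|g_k\|<\varepsilon$.
- **Step 2.** Find $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies (4).
- **Step 3.** If $g_{k+1}\ne0$, choose any $\beta_{k+1}$ and compute $d_{k+1}$ from (2)–(3). Increase $k$ by one and return to Step 1.

The order $\varepsilon^{-2}$ will follow from one extra requirement in Step 2:

$$|h_k|\ge\omega\qquad\text{or}\qquad r_kG_{k+1}\le1/\omega. \tag{7}$$

**Remark 1** If $f$ is bounded below and $0<\omega<\sigma$, then (4) and (7) can always be met. Take $\gamma\in(\max\{\omega,\delta\},\sigma)$ and let $\alpha_k$ be the first positive $\alpha$ with $g(x_k+\alpha d_k)^Td_k=\gamma g_k^Td_k$. This step and all nearby steps are $\omega$-inexact and satisfy (4).

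**Remark 2** The second alternative in (7) preserves finite termination on moderately conditioned quadratics. Let $f$ be a strictly convex quadratic with condition number $\kappa\le4/\omega^2$, and let $\delta\le1/2$. With exact steps, the DY, HS, PRP and LS members coincide with the linear CGM. The angle $\psi$ between the conjugate directions $d_k$ and $d_{k+1}$ then satisfies $\cot\psi=r_kG_{k+1}$. Wielandt's inequality [17] gives $\cos\psi\le(\kappa-1)/(\kappa+1)$, so $r_kG_{k+1}\le\sqrt\kappa/2\le1/\omega$. Thus the exact steps satisfy (4) and (7) throughout.

## 3 The descent property and iteration complexity

The first lemma recovers the descent property of [7] and sharpens the recursion used there. The negative term in (8) is the new ingredient.

**Lemma 1** *Suppose that $g_k^Td_k<0$, $h_k\ge-\sigma$ and $g_{k+1}\ne0$. Then $g_{k+1}^Td_{k+1}<0$ and*

$$r_{k+1}^2\le r_k^2-(1-\sigma)\frac{|h_k|\,r_k}{G_{k+1}}+\frac{5}{4G_{k+1}^2}. \tag{8}$$

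*Proof* Abbreviate $G=G_{k+1}$, $r=r_k$, $h=h_k$ and $\lambda=\lambda_{k+1}$. Since $d_k^Ty_k=(1+h)|g_k^Td_k|>0$, we have $\beta_{k+1}^{\rm new}=b\beta_{k+1}^{\rm DY}$ for some $b\in[0,1]$. Put

$$\xi=\frac{g_{k+1}^Tg_k}{GG_k},\qquad a=\frac{(1-\lambda)b}{1+h},\qquad D=1-ah+\eta\lambda\xi^2.$$

Then

$$D-a=1-(1-\lambda)b+\eta\lambda\xi^2\ge\lambda(1+\eta\xi^2), \tag{9}$$

with equality if $b=1$. Hence $D>0$ when $\lambda>0$. When $\lambda=0$, we have $h=0$ and $D=1$.

Formula (2) reads

$$\frac{d_{k+1}}{G^2}=ap_k-\frac1G\Big(\frac{g_{k+1}}{G}+\eta\lambda\xi\frac{g_k}{G_k}\Big). \tag{10}$$

Multiplying by $g_{k+1}^T$ gives $g_{k+1}^Td_{k+1}=-DG^2<0$. Thus the vector in (10) equals $Dp_{k+1}$. Taking squared norms and using (6), we get

$$D^2r_{k+1}^2=a^2r^2+\frac{2a\eta\lambda\xi}{GG_k}+\frac{2D-1+\eta^2\lambda^2\xi^2}{G^2}.$$

With $\nu=1-a/D\in[0,1]$ and $t=\eta\lambda\xi/D$, this becomes

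$$r_{k+1}^2=(1-\nu)^2r^2+\frac{2(1-\nu)t}{GG_k}+\frac{1-(1-1/D)^2+t^2}{G^2}. \tag{11}$$

By (9), $|t|\le\nu\eta|\xi|/(1+\eta\xi^2)\le\nu/2$. Using $1/G_k\le r$ and the convexity of the square, we obtain

$$r_{k+1}^2\le\Big((1-\nu)r+\frac{\nu}{2G}\Big)^2+\frac1{G^2}\le(1-\nu)r^2+\frac5{4G^2}.$$

Finally, $\lambda+a\le1/(1-\sigma)$. If $\lambda>0$, then (9) gives $\nu\ge\lambda/(\lambda+a)\ge(1-\sigma)\lambda$. The bound $\nu\ge(1-\sigma)\lambda$ is trivial if $\lambda=0$. Since $\lambda r^2=|h|r/G$, (8) follows. □

Throughout this section we make the assumptions of [7].

- **A1** The level set $\Lambda=\{x: f(x)\le f(x_1)\}$ is bounded.
- **A2** The gradient is $L$-Lipschitz on an open neighborhood $U$ of $\Lambda$.

The next lemma is a form of Zoutendijk's condition [18] that also accounts for changes of the gradient.

**Lemma 2** *The iterates of Algorithm 1 satisfy $G_k^2\le2L\Delta$ and*

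$$f(x_k)-f(x_{k+1})\ge\frac{\delta\|y_k\|}{Lr_k}\ge\frac\delta L\max\Big\{\frac{1-\sigma}{r_k^2},\ \frac{|G_{k+1}-G_k|}{r_k}\Big\}. \tag{12}$$

*Proof* All iterates lie in $\Lambda$. By (4) and A2, the decrease is at least $\delta\|s_k\|/r_k\ge\delta\|y_k\|/(Lr_k)$. Moreover, $r_k\|y_k\|\ge y_k^Tp_k\ge1-\sigma$ and $\|y_k\|\ge|G_{k+1}-G_k|$. This proves (12).

As long as the segment from $x_k$ to $x_k-tg_k$ lies in $U$, we have

$$f(x_k-tg_k)\le f(x_k)-t(1-Lt/2)G_k^2.$$

Since $\Lambda$ is closed and $U$ is open, the segment stays in $\Lambda$ for all $t\le1/L$. Taking $t=1/L$ gives $G_k^2\le2L\Delta$. □

An *$\varepsilon$-run of length $K$* consists of the first $K\ge1$ steps of the algorithm, provided that $G_k\ge\varepsilon$ for $1\le k\le K+1$. From now on $0<\omega\le1$ and $w=(1-\sigma)\omega$.

**Theorem 1** *Suppose that A1–A2 hold and every step satisfies (7). Then*

$$\frac{(g_k^Td_k)^2}{\|d_k\|^2}\ge\frac{w^2}{3}\min_{1\le i\le k}\|g_i\|^2, \tag{13}$$

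*and the length of every $\varepsilon$-run satisfies*

$$K\le\frac{3N}{\delta(1-\sigma)^3\omega^2}.$$

*Proof* We distinguish two cases.

Case I: $r_kG_{k+1}\ge5/(4w)$. The second alternative in (7) fails, so $|h_k|\ge\omega$. Then (8) gives $r_{k+1}\le r_k$.

Case II: $r_kG_{k+1}<5/(4w)$. Then (8) gives

$$r_{k+1}^2\le\Big(\frac{25}{16}+\frac54\Big)(wG_{k+1})^{-2}\le3(wG_{k+1})^{-2}.$$

Since $r_1=1/G_1$, induction yields (13). By (12), each step of an $\varepsilon$-run lowers $f$ by at least $\delta(1-\sigma)w^2\varepsilon^2/(3L)$, which proves the bound on $K$. □

**Corollary 1** *In the setting of Theorem 1, let $f^*=\min f$ and suppose that $\|g(x)\|^2\ge2\mu(f(x)-f^*)$ on $\Lambda$ for some $\mu>0$. Then*

$$f(x_{k+1})-f^*\le\Big(1-\frac{2\delta(1-\sigma)^3\omega^2\mu}{3L}\Big)\big(f(x_k)-f^*\big).$$

*Proof* The function values decrease, so $\min_{i\le k}G_i^2\ge2\mu(f(x_k)-f^*)$. Combine this with (12) and (13). □

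The corollary covers the image restoration functional in [7, (19)] whenever at least one pixel is classified as clean. That functional is then coercive with a bounded, positive definite Hessian, so it is strongly convex on $\Lambda$.

For the next two theorems we divide $f$ by $\varepsilon$. This preserves (8), (12), the errors $h_k$ and $N$, so we may take $\varepsilon=1$. Put $H=\sqrt{2N}$ and $B=N/(\delta(1-\sigma))$. By Lemma 2, an $\varepsilon$-run then satisfies

$$1\le G_k\le H,\qquad r_1\le1,\qquad\sum_{k=1}^K\frac1{r_k^2}\le B,\qquad\sum_{k=1}^K\frac{|G_{k+1}-G_k|}{r_k}\le B. \tag{14}$$

In particular, $N\ge1/2$.

**Theorem 2** *Suppose that A1–A2 hold, and that any $q$ consecutive steps of an $\varepsilon$-run include an $\omega$-inexact step. Then*

$$K\le Cq^2\Big(\frac N{\omega^2}+\Big(\frac N\omega\Big)^{4/3}\Big),$$

*where $C$ depends only on $\delta$ and $\sigma$.*

*Proof* Let $R\ge4q/w$, to be fixed at the end. Divide the first $q\lfloor K/q\rfloor$ steps into blocks of $q$ steps. For the block of steps $i,\dots,i+q-1$, put $I=r_{i+q}^2-r_i^2$. By (8),

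$$r_l^2\le r_k^2+\tfrac54q\le r_k^2+\tfrac1{12}R^2\qquad(i\le k\le l\le i+q). \tag{15}$$

We sort the blocks into three types. Let $n_1,n_2,n_3$ be their numbers.

Type I: $r_{i+q}^2\le2R^2$. By (15), the next block, if there is one, has $r_k^2\le3R^2$ throughout. It contributes at least $q/(3R^2)$ to the first sum in (14). Hence

$$n_1\le1+3R^2B/q.$$

Type II: $r_{i+q}^2>2R^2$ and $I>-wR/(4H)$. Let $j$ be an $\omega$-inexact step of the block. By (15), $r_j\ge R$. Since $I>-R^2/4$, two more applications of (15) show that every step $k$ of the block satisfies

$$r_k^2\le r_i^2+\tfrac1{12}R^2\le r_{i+q}^2+\tfrac13R^2\le r_j^2+\tfrac5{12}R^2\le2r_j^2. \tag{16}$$

Let $G_*=\min\{G_{i+1},\dots,G_{i+q}\}\ge1$. Summing (8) over the block gives

$$-\frac{wr_j}{4G_{j+1}}\le-\frac{wR}{4H}<I\le-\frac{wr_j}{G_{j+1}}+\frac{5q}{4G_*^2}.$$

Therefore $G_{j+1}>3wr_jG_*^2/(5q)\ge2G_*$, and so

$$G_{j+1}-G_*\ge\frac{G_{j+1}}2\ge\frac{3wr_j}{10q}.$$

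By (16), the block contributes at least $3w/(10\sqrt2\,q)\ge w/(5q)$ to the second sum in (14). Hence

$$n_2\le5qB/w.$$

Type III: $r_{i+q}^2>2R^2$ and $I\le-wR/(4H)$. A maximal string of consecutive blocks of types II and III starts with $r^2\le2R^2$ and ends with $r^2>2R^2$. Thus the sum of $I$ over all blocks of these two types is nonnegative. Since $I\le5q/4$ for every block, we obtain $n_3wR/(4H)\le5qn_2/4$. Hence

$$n_3\le25q^2HB/(w^2R).$$

Altogether,

$$K\le q(1+n_1+n_2+n_3)\le2q+3R^2B+\frac{5q^2B}w+\frac{25q^3HB}{w^2R}.$$

Choose $R=q\max\{4/w,(H/w^2)^{1/3}\}$. Each term on the right is then at most a constant multiple of $q^2B\,\big(w^{-2}+(H/w^2)^{2/3}\big)$. Substituting $H=\sqrt{2N}$ completes the proof. □

The last upper bound places no restriction on the Wolfe steps.

**Theorem 3** *Suppose that A1–A2 hold. For any $\varepsilon$-run, let $\bar h=K^{-1}\sum_{k=1}^K|h_k|$. Then*

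$$K\bar h^2\le\frac{22N^2}{\delta(1-\sigma)^3}.$$

*In particular, if at least half of the steps are $\omega$-inexact, then $K\le88N^2/(\delta(1-\sigma)^3\omega^2)$.*

*Proof* By (8) and (14),

$$r_{k+1}-r_k\le\frac{r_{k+1}^2-r_k^2}{2r_k}\le-\frac{(1-\sigma)|h_k|}{2H}+\frac5{8r_k}.$$

We sum over $k$ and use $r_1\le1/r_1$ and the Cauchy–Schwarz inequality:

$$\frac{(1-\sigma)K\bar h}{2H}\le\frac{13}8\sum_{k=1}^K\frac1{r_k}\le\frac{13}8\sqrt{KB}.$$

Squaring gives the claim, since $169/8<22$. □

## 4 Worst-case examples

As is customary for lower bounds [10], we prescribe the iterates and then interpolate a function, which depends on $N$. We take $\varepsilon=1$. Rescaling $f$ and $x$ then gives any prescribed $\varepsilon$ and $L$ with the same $N$. The functions need not be convex, and an exact step means only that $h_k=0$.

### 4.1 Construction of the functions

We use the following theorem of Azagra, Le Gruyer and Mudarra.

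**Lemma 3** ([19, Theorem 3.4]) *Let $L>0$, and let finitely many triples $(x_k,f_k,g_k)$ satisfy, for all $i$ and $j$,*

$$f_j\le f_i+\tfrac12(g_i+g_j)^T(x_j-x_i)+\tfrac L4\|x_j-x_i\|^2-\tfrac1{4L}\|g_j-g_i\|^2. \tag{17}$$

*Put $\Gamma(x)=\min_k\{f_k+g_k^T(x-x_k)+\frac L2\|x-x_k\|^2\}$, and let*

$$f=\operatorname{conv}\big(\Gamma+\tfrac L2\|\cdot\|^2\big)-\tfrac L2\|\cdot\|^2,$$

*where $\operatorname{conv}$ denotes the convex envelope. Then $f$ has an $L$-Lipschitz gradient, $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$.*

**Lemma 4** *Let $g_1,\dots,g_{K+1}$ and $d_1,\dots,d_K$ be vectors in $R^2$ with $g_k^Td_k<0$ and $h_k\ge-\sigma$. Suppose that every $d_k$ makes an angle of at most $78^\circ$ with $(1,0)$. Then there are a function $f$ satisfying A1–A2 and points $x_{k+1}=x_k+\alpha_kd_k$, with $\alpha_k>0$, such that $\nabla f(x_k)=g_k$, the conditions (4) hold, and*

$$L\Delta\le51\sum_{k=1}^K\frac{\|y_k\|}{r_k}+\frac12\max_kG_k^2.$$

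*Proof* Since $y_k^Tp_k=1+h_k>0$, we have $y_k\ne0$. Set $x_1=0$ and $s_k=\|y_k\|d_k/\|d_k\|$. Define the values by $f_{K+1}=0$ and

$$f_{k+1}=f_k+g_k^Ts_k=f_k-\|y_k\|/r_k.$$

These data satisfy (4).

For $i<j$, let $\ell=\sum_{k=i}^{j-1}\|y_k\|$. Since $\cos78^\circ>1/5$, we have $\|x_j-x_i\|\ge\ell/5$. Also $\|g_j-g_i\|\le\ell$, and

$$\Big|f_j-f_i-\tfrac12(g_i+g_j)^T(x_j-x_i)\Big|=\Big|\sum_{k=i}^{j-1}\big(g_k-\tfrac12(g_i+g_j)\big)^Ts_k\Big|\le\frac{\ell^2}2.$$

As $\frac12+\frac1{204}<\frac{51}{100}$, condition (17) holds with $L=51$ for both orders of $i$ and $j$. Let $f$ be given by Lemma 3.

Every convex minorant of $\Gamma$ is a minorant of $f$. One such minorant is the constant $-\max_kG_k^2/(2L)$, because all $f_k\ge0$. This gives the bound on $L\Delta$. Another is $\frac L4\|x\|^2-C'$ for large $C'$, which gives A1. □

We next show that, for the DY member, the errors and gradient norms can be prescribed almost freely. The price is the sum of the two quantities bounded in (14).

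Fix $0<\omega\le\min\{\sigma,1/10\}$ and $\beta_k=\beta_k^{\rm DY}$. Start from $g_1=(-1,0)$, so that $r_1=G_1=1$. Let $e_k=d_k/\|d_k\|$, let $e_k^\perp$ be its rotation by $90^\circ$, and let $\phi_k$ be its polar angle, with $\phi_1=0$. Given $r_k\ge1$, we choose $h_k\in\{0,-\omega\}$ and $G_{k+1}\ge1$. We then put

$$g_{k+1}=\frac{h_k}{r_k}e_k-\tau_k\sqrt{G_{k+1}^2-h_k^2/r_k^2}\;e_k^\perp \tag{18}$$

and compute $d_{k+1}$ from (2)–(3). The signs $\tau_k=\pm1$ are determined as follows. Let $\tau_0=1$. Set $\tau_k=-\tau_{k-1}$ if $\tau_{k-1}\phi_k\ge30^\circ$, and call such a step a *reversal*. Otherwise set $\tau_k=\tau_{k-1}$.

**Lemma 5** *At each step of this construction with $r_k\ge1$,*

$$r_{k+1}^2\ge r_k^2-\frac{4|h_k|r_k}{G_{k+1}}+\frac1{2G_{k+1}^2},\qquad r_{k+1}\ge r_k-\frac{2|h_k|}{G_{k+1}}, \tag{19}$$

*and $r_{k+1}^2=r_k^2+G_{k+1}^{-2}$ if $h_k=0$. If $r_k\ge1$ for all $k\le K$, then the construction is a $1$-run of Algorithm 1 on a function satisfying A1–A2 and*

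$$L\Delta\le2652E+\tfrac12\max_kG_k^2,\qquad E:=\sum_{k=1}^K\Big(\frac1{r_k^2}+\frac{|G_{k+1}-G_k|}{r_k}\Big). \tag{20}$$

*Proof* We use the notation of the proof of Lemma 1, with $b=1$. Put $z_k=1/(r_kG_{k+1})\le1$, so that $\lambda=|h|z_k\le|h|\le1/10$.

(a) *The recursion.* We have $a=(1-\lambda)/(1-|h|)\in[1,10/9]$. Equality in (9) gives $1\le D\le4/3$ and $\nu\le2\lambda$, and hence $|t|\le\lambda$. In (11):

- the first term is at least $r^2-4|h|r/G$;
- the second is at least $-2\lambda r/G\ge-1/(5G^2)$;
- the third is at least $15/(16G^2)$.

This proves the first inequality in (19). Its right side is at least $(r-2|h|/G)^2$, which proves the second. If $h=0$, then $D=1$ and $\nu=t=0$, so (11) gives the stated equality.

(b) *The directions.* By (10) and (18),

$$GDp_{k+1}=(a/z_k+\lambda)e_k+\tau_k\sqrt{1-\lambda^2}\,e_k^\perp+v,\qquad\|v\|\le\lambda.$$

The component along $e_k$ lies in $[1/z_k,\,4/(3z_k)]$, and the component along $\tau_ke_k^\perp$ lies in $[0.89,1.1]$. Thus $\phi_{k+1}=\phi_k+\tau_k\psi_k$, where $\frac23z_k\le\tan\psi_k\le1.1z_k$. Consequently,

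$$z_k/2\le\psi_k\le1.1z_k,\qquad\psi_k<48^\circ. \tag{21}$$

The sign rule ensures $\tau_k\phi_k<30^\circ$. By induction, $|\phi_k|\le78^\circ$ for all $k$, so Lemma 4 applies.

(c) *The gradient differences.* For $k\ge2$, the polar angle of $g_k$ is $\phi_k-\tau_{k-1}(90^\circ+\arcsin\lambda_k+\psi_{k-1})$. The bracket is less than $180^\circ$. Together with $g_k^Tp_k=-1$, this gives

$$g_k=-\frac1{r_k}e_k-\tau_{k-1}\sqrt{G_k^2-1/r_k^2}\;e_k^\perp, \tag{22}$$

which also holds for $k=1$. The square roots in (22) and (18) lie in $[G_k-1/r_k,G_k]$ and $[G_{k+1}-1/r_k,G_{k+1}]$, respectively. With $m_k=|G_{k+1}-G_k|+1/r_k$, we therefore have $\|y_k\|\le2m_k$ if step $k$ is not a reversal, and $\|y_k\|\le2m_k+2G_k$ if it is.

(d) *The reversals.* Let $j$ be a reversal. Let $i$ be the preceding reversal, or $i=1$ if there is none. All sums in this paragraph run over $i\le k<j$. On this range the direction turns one way, through a total angle between $\pi/6$ and $\pi$. By (21),

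$$0.47\le\sum z_k\le2\pi.$$

By (19), $r_{k+1}\ge r_k(1-z_k/5)\ge r_k\exp(-z_k/4)$. Hence $r_j\ge\exp(-\pi/2)\,r_k\ge r_k/5$ for $i\le k<j$.

If $G_{k+1}\ge G_j/2$ throughout the range, then $\sum1/r_k=\sum z_kG_{k+1}\ge G_j/5$. Otherwise $\sum|G_{k+1}-G_k|\ge G_j/2$. In both cases $G_j\le5\sum m_k$, and so

$$G_j/r_j\le25\sum m_k/r_k.$$

The ranges belonging to different reversals are disjoint. Thus (c) and (d) give $\sum_{k=1}^K\|y_k\|/r_k\le52E$, and (20) follows from Lemma 4. □

### 4.2 Sharpness of the three bounds

**Theorem 4** *There is an absolute constant $c>0$ with the following property. Let $\beta_k=\beta_k^{\rm DY}$, $0<\omega\le\min\{\sigma,1/10\}$ and $q\ge2$, and let $N$ be sufficiently large in terms of $\omega$ and $q$. Then each of the following occurs for an $\varepsilon$-run of Algorithm 1 on some function on $R^2$ that satisfies A1–A2 and $L\Delta/\varepsilon^2\le N$:*

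1. *every step is $\omega$-inexact, and $K\ge cN/\omega^2$;*
2. *the steps $q,2q,3q,\dots$ are $\omega$-inexact, and $K\ge cq^2(N/\omega)^{4/3}$;*
3. *at least half of the steps are $\omega$-inexact, and $K\ge cN^2/\omega^2$.*

*Proof* In this proof $H$ is a large parameter, and an inexact step has $h_k=-\omega$. In each case we make choices in Lemma 5 with $r_k\ge1$, $G_k\le H$ and $E\le C_1H^2$, where $C_1$ is absolute. By (20), the theorem then follows on taking $H$ to be a small absolute multiple of $\sqrt N$.

Case I. Make every step inexact, with $G_{k+1}=1$, and put $R=1/(10\omega)\ge1$. The function $r^2-4\omega r+\frac12$ is increasing for $r\ge1$, and it is at least $r^2+\frac1{10}$ for $r\le R$. Hence (19) gives

$$r_k^2\ge\min\{1+(k-1)/10,\ R^2\}.$$

It follows that $E\le10R^2+K/R^2$. Take $K=\lfloor H^2R^2\rfloor$. For large $H$ we have $E\le2H^2$ and $K\ge H^2/(200\omega^2)$.

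Case II. Put

$$R=q\Big(\frac H{\omega^2}\Big)^{1/3},\qquad H_0=\frac{48\omega R}q,\qquad S=\frac{\omega R^2}{q^2}=\frac{qH}{\omega R}.$$

For large $H$ we have $1\le H_0\le H$, $R\ge q$ and $1\le S\le H^2$. We use two kinds of blocks, each consisting of $q-1$ exact steps followed by one inexact step.

- In a *charging* block, $G_{k+1}=1$ at the exact steps and $G_{k+1}=H_0$ at the inexact step.
- In a *coasting* block, $G_{k+1}=H$ at all steps.

Suppose that a charging block starts with $1\le r<2R$. Its exact steps raise $r^2$ by $q-1$ and leave $r\le3R$. By (19), its inexact step lowers $r^2$ by at most $12\omega R/H_0=q/4$. So the block raises $r^2$ by at least $q/4$, and $r$ never falls below its starting value.

A *cycle* consists of charging blocks, repeated until $r\ge2R$ at the start of a block, followed by $T=\lfloor RH/(2\omega)\rfloor$ coasting blocks. It has at most $J=17R^2/q$ charging blocks. By (19), while coasting we have $r\ge2R-2\omega T/H\ge R$. Thus $r\ge1$ always, and $r\ge R$ after the first charging phase.

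The total variation of $G_k$ over a cycle is at most $2JH_0+2H$. Each cycle after the first therefore contributes to $E$ at most

$$\frac{qJ+qT}{R^2}+\frac{2JH_0+2H}R\le17+\frac S2+1632S+\frac{2\omega S}q\le1650S.$$

The first cycle contributes at most $qJ+2JH_0+2H$ more than this. For fixed $q$ and $\omega$, that excess is $O(H)$.

Perform $\lfloor H^2/S\rfloor$ cycles. For large $H$ we have $E\le1651H^2$ and

$$K\ge\frac{H^2}{2S}\cdot\frac{qRH}{4\omega}=\frac{H^2R^2}8=\frac{q^2H^{8/3}}{8\,\omega^{4/3}}.$$

Case III. Put $R=H/(10\omega)$. A cycle now begins with exact steps with $G_{k+1}=1$, continued as long as $r_k<2R$. There are at most $4R^2$ of them. They are followed by $T=\lceil4R^2\rceil\le5R^2$ inexact steps with $G_{k+1}=H$, during which $r\ge2R-2\omega T/H\ge R$. At least half of the steps of each cycle are inexact.

Each cycle after the first contributes at most $9+2H/R\le11$ to $E$. During the first exact phase $r_k^2=k$, so the first cycle contributes at most $1+\ln(4R^2)$ more. Perform $\lfloor H^2\rfloor$ cycles. For large $H$ we have $E\le12H^2$ and $K\ge H^4/(50\omega^2)$. □

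**Remark 3** Some condition on the errors is necessary for a polynomial bound on the whole family. Taking $h_k=0$ and $G_k=1$ in Lemma 5 gives $r_k^2=k$ and $E\le1+\ln K$, so $K$ can be exponential in $N$. This is a form of the jamming in [8].

### 4.3 The errors and the weight are both needed

**Theorem 5** *Let $N\ge409$ and $0<\omega\le\min\{\sigma,1/10\}$. Each of the following methods has an $\varepsilon$-run of length $\lfloor(N/409)^2\rfloor$ that satisfies (4), on some function on $R^2$ with A1–A2 and $L\Delta/\varepsilon^2\le N$:*

1. *Algorithm 1 with $\beta_k^{\rm HS}$, $\beta_k^{\rm PRP}$, $\beta_k^{\rm LS}$ or $\beta_k^{\rm N}$, all steps being exact;*
2. *the two-term DY or HD method, all steps being $\omega$-inexact.*

*Proof* Start from $g_1=(-1,0)$ and use (18) with $G_k=1$, $\tau_k=(-1)^{k-1}$ and $h_k=h$. Here $h=0$ in the first case and $h=\omega$ in the second. In both cases the directions have the form $d_{k+1}=-g_{k+1}+b_k\beta_{k+1}^{\rm DY}d_k$. Put $u_k=\sqrt{r_k^2-1}$, the length of the component of $p_k$ orthogonal to $g_k$.

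We show by induction that (22) holds and that $b_k>0$. From (18) and (22),

$$g_{k+1}^Tg_k=-\frac{h+u_k\sqrt{r_k^2-h^2}}{r_k^2}\le0.$$

Case I: $h=0$. Here $g_k^Td_k=-1$ and $\beta_{k+1}^{\rm DY}=1$, while

$$\beta_{k+1}^{\rm HS}=\beta_{k+1}^{\rm PRP}=\beta_{k+1}^{\rm LS}=(1+\sigma)\beta_{k+1}^{\rm N}=1+u_k/r_k.$$

Thus $b_k\ge(1+u_k/r_k)/2$ for all four members.

Case II: $h=\omega$. Since $g_{k+1}^Tg_k\le0$, we have $\beta_{k+1}^{\rm HS}\ge\beta_{k+1}^{\rm DY}$. Thus $b_k=1$ for both methods.

In either case,

$$p_{k+1}=b_kp_k-(1+h)g_{k+1}.$$

So $g_{k+1}$ lies on the same side of $p_{k+1}$ as of $p_k$, which gives (22) at index $k+1$. Moreover, $u_{k+1}=b_k\sqrt{r_k^2-h^2}$. In Case I this yields

$$u_{k+1}^2-u_k^2\ge\tfrac14(r_k-u_k)(r_k+3u_k)\ge\tfrac14,$$

and in Case II it yields $u_{k+1}^2-u_k^2=1-\omega^2$. Hence $u_k$ increases and $r_k^2\ge k/4$.

The direction turns by $\tau_k\psi_k$, where in both cases

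$$\cot\psi_k=\frac{u_{k+1}-h/u_{k+1}}{1+h}.$$

The angles $\psi_k$ therefore decrease, and $\cot\psi_1\ge1/2$. Since the turns alternate, $0\le\phi_k\le\psi_1<64^\circ$. Lemma 4 applies. With $\|y_k\|\le2$, it gives

$$L\Delta\le51\sum_{k=1}^K\frac4{\sqrt k}+\frac12\le409\sqrt K.$$

Taking $K=\lfloor(N/409)^2\rfloor$ completes the proof. □

## 5 Conclusions

The cosine weight in the family of [7] converts line search errors into damping of the search direction. Under A1–A2 and the weak Wolfe line search, the resulting worst-case complexity depends on how the errors are spread over the iterations. It has order $\varepsilon^{-2}$ when every step is inexact, $\varepsilon^{-8/3}$ when every second step is, and $\varepsilon^{-4}$ when half of the steps are. Adding condition (7) to the line search gives every member the order $\varepsilon^{-2}$, with no restart and no change to the direction formula.

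The bounds count iterations, not the evaluations made inside the line search, and they make no claim about typical numerical performance. The lower bounds in Theorem 4 concern the DY member. The sharp exponents of the HS, PRP, LS and N members under intermittent errors remain open.
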